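# The Price of an Unknown Mapping in Reinforcement Learning of Contextual MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a contextual Markov decision process (CMDP, also called a block MDP), observations determine the state of a small hidden MDP through an unknown mapping. We determine how much regret it costs not to know this mapping, for every communicating hidden MDP. If the mapping lies in a class of VC dimension $d$, the worst-case regret after $N$ steps is $d^{1-1/k}N^{1/k}$ up to logarithmic factors. Here $k$ is the level at which a simple elimination procedure exhausts the hidden MDP, and every integer $k\ge2$ occurs. If the procedure never exhausts it, the regret is at most $d\,\mathrm{polylog}\,N$. One algorithm attains all these rates without knowing the hidden MDP, while the lower bound holds even when the hidden MDP is known. When every action separates the hidden states, we also obtain the leading regret term of UCRL2 on the hidden space.

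**Keywords:** Contextual Markov decision process, block MDP, reinforcement learning, regret classification.

## 1 Introduction

A reinforcement learning (RL) agent has to learn its environment while it collects rewards. Its regret is the reward it loses relative to an optimal policy. When the states are few and visible, the regret on any fixed communicating MDP can be made logarithmic in the number of steps [Jaksch et al., 2010].

Often the states are few but not visible. A robot has a small number of relevant positions, and each one produces a practically unlimited variety of camera images. A CMDP models this by letting each hidden state emit observations from its own part of a large observation space.

[Azizzadenesheli et al., 2016] asked whether an agent that must learn the mapping from observations to hidden states can do as well as one that is given it. They answered positively for ergodic hidden MDPs with invertible transitions, and for deterministic ones. Their additional regret grows with the number of observations and with the inverse of the smallest emission probability. The guarantee therefore starts only after every observation has been seen many times.

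We study their question when observations need never repeat, so that the agent must generalize within a class of mappings. Some decoding error then always remains. Its cost depends on whether the agent can find its errors while acting optimally. This turns out to be a combinatorial property of the hidden MDP, and it leads to an infinite hierarchy of regret rates.

## 2 Summary of Results

Say that a hidden state $x'$ *mimics* $x$ if the state-action pairs in use cannot tell them apart, either by what follows them or by what precedes them. Level 1 consists of the pairs that optimal policies use in the long run. To pass to the next level, delete each state that is mimicked by a more valuable one, and then each pair that can no longer be used indefinitely. The *depth* $k$ is the first empty level, or $\infty$ if there is none.

**Theorem (Informal).** *Fix a communicating hidden MDP of depth $k$. The optimal regret, in the worst case over emission distributions and classes of mappings of dimension $d$, is*

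$$\widetilde\Theta\big(d^{1-1/k}N^{1/k}\big)\quad\text{if }k<\infty,\qquad\qquad \widetilde{\mathcal O}(d)\quad\text{if }k=\infty .$$

The notation hides powers of $\log N$ and constants that depend only on the hidden MDP.

**Remark 1.** The polylogarithmic regret available with a known mapping survives exactly when $k=\infty$. This includes both families of [Azizzadenesheli et al., 2016], with no dependence on the number of observations or their probabilities.

**Remark 2.** Ergodic hidden MDPs, including latent contextual bandits, have $k\in\{2,\infty\}$. The rates $N^{1/3},N^{1/4},\dots$ arise when the agent can avoid parts of the MDP. One part is then useful for a while as a cheap source of information about another, and must later be abandoned.

**Remark 3.** When every action separates the hidden states, Theorem 3 gives a bound free of reward gaps. Its leading term is $\widetilde{\mathcal O}(DX\sqrt{AN})$ for $X$ hidden states, $A$ actions and diameter $D$. The dimension $d$ multiplies only a power of $\log N$.

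## 3 Related Literature

For finite observation spaces, [Jedra et al., 2023] and [van Vuren et al., 2025] sharpen the clustering approach under reachability and identifiability conditions. [Lee et al., 2023] and [Lu and Zhang, 2026] treat the bandit case without separation. All these bounds are polynomial in the number of observations.

With a general class of mappings, [Jiang et al., 2017], [Du et al., 2019], [Misra et al., 2020] and [Mhammedi et al., 2023] give episodic guarantees in which the complexity of the class multiplies the leading term. Logarithmic or constant regret is known under further conditions on the class and the observations, such as a bounded disagreement coefficient [Foster et al., 2021] or spanning features [Papini et al., 2021]. [Amortila et al., 2024] ask which families of hidden dynamics remain learnable with polynomially many samples. To our knowledge, the rate for each individual hidden MDP had not been determined.

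Several ingredients are borrowed. Mimicry is a one-sided version of the kinematic inseparability of [Misra et al., 2020], restricted to the pairs in use. Its forward half resembles the confusing models of [Agrawal et al., 1989], [Graves and Lai, 1997] and [Lattimore and Munos, 2014]. [Boone and Maillard, 2025] emphasize that all optimal pairs must be explored for their information. Our lower bound for $k=2$ is essentially apple tasting [Helmbold et al., 2000]. Our test of mappings is a tournament in the style of [Devroye and Lugosi, 2001].

The form of the result recalls the classification of partial monitoring games [Bartók et al., 2014]. Exponents $1/k$ also appear for bandits limited to $k$ batches [Perchet et al., 2016], whose geometric schedule we use. Here the agent is fully adaptive, and the dynamics determine $k$.

## 4 Preliminaries

The hidden MDP $M=\langle\mathcal X,\mathcal A,r,T\rangle$ has $X\ge2$ states and $A\ge2$ actions. Playing a *pair* $p=(x,a)$ gives a Bernoulli reward with mean $r(p)$ and, independently, a next state drawn from $T(\cdot|p)$. Let $P_p$ be the joint law of the two.

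The observation space $\mathcal Y$ is countable. A *decoder* is a map $\phi:\mathcal Y\to\mathcal X$, and its *cells* are the sets $\phi^{-1}(x)$. At time $t$ the agent sees $y_t\sim q_{x_t}$, where $q_x$ is an arbitrary distribution on cell $x$ of the true decoder $\phi^*$. There are no resets.

The agent knows $\mathcal X$, $\mathcal A$, $N\ge2$ and a class $\Phi\ni\phi^*$ whose cells form a family of VC dimension at most $d$, where $d\geq1$. For a finite class, $d\le\log_2(X|\Phi|)$. We take $\Phi$ closed under permutations of the labels, which adds no cells.

Assume $M$ is communicating, with optimal average reward $\eta^*$. The optimality equation gives a function $h$ such that the *gaps*

$$\Delta(x,a)=\eta^*+h(x)-r(x,a)-\sum_{x'}T(x'|x,a)h(x')$$

satisfy $\min_a\Delta(x,a)=0$ for every $x$. Telescoping gives

$$Reg_N:=N\eta^*-\mathbb E\sum_{t=1}^N r_t=\mathbb E\sum_{t=1}^N\Delta(x_t,a_t)+\mathbb E[h(x_{N+1})-h(x_1)].\tag{1}$$

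For a set $\mathcal C$ of pairs, let $\mathcal X(\mathcal C)$ be the set of their states. An *end component* [de Alfaro, 1997] is a nonempty set $E$ of pairs whose successors all lie in $\mathcal X(E)$ and whose transitions strongly connect $\mathcal X(E)$. Let $\mathrm{rec}(\mathcal C)$ be the union of the end components inside $\mathcal C$. It splits into maximal end components with disjoint state sets.

**Definition 1 (Mimicry).** Let $\mathcal C=\mathrm{rec}(\mathcal C)$. A state $x'$ *mimics* $x$ on $\mathcal C$ if $x'=x$, or if $x\in\mathcal X(\mathcal C)$ and

- **(F)** $P_{x',a}=P_{x,a}$ whenever $(x,a)\in\mathcal C$;
- **(B)** for some $\kappa>0$, $T(x'|p)=\kappa\,T(x|p)$ for all $p\in\mathcal C$.

**Assumption 1.** *$M$ is communicating, and no state mimics another on $\mathcal X\times\mathcal A$.*

The second condition is a normalization. Two such states can be merged, with a mixture as their emission law, without changing the observed dynamics.

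**Definition 2 (Depth).** Let $\mathcal C_0=\mathcal X\times\mathcal A$ and $\mathcal C_1=\mathrm{rec}\{p:\Delta(p)=0\}$, and write $\mathcal X_j=\mathcal X(\mathcal C_j)$. For $j\ge1$, a state $x$ is *unsafe at level $j$* if some $x'$ with $h(x')>h(x)$ mimics it on $\mathcal C_j$. Set

$$\mathcal C_{j+1}=\mathrm{rec}\{(x,a)\in\mathcal C_j:\ x\text{ is not unsafe at level }j\}.$$

The depth is $k=\inf\{j:\mathcal C_j=\emptyset\}$.

For an end component $E$, let $\eta_E$ be the average reward of the policy that chooses uniformly among the actions of $E$.

**Lemma 1.**

1. *Suppose $x'$ mimics $x$ on $\mathcal C$. Then each end component inside $\mathcal C$ contains both states or neither.*
2. *We have $\max_E\eta_E=\eta^*$, and $\mathcal C_1$ is the union of the maximizers.*
3. *Suppose $j\ge1$, $x'$ mimics $x$ on $\mathcal C_j$, and $(x,a)\in\mathcal C_j$. Then $\Delta(x',a)=h(x')-h(x)$, and this vanishes if and only if $(x',a)\in\mathcal C_1$.*

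Thus $k\ge2$, and $k$ does not depend on the choice of $h$.

**Example.** Take rooms $i=1,\dots,k-1$, each with two states $u_i$ and $v_i$. Entering a room means moving to one of its two states uniformly at random. The actions in room $i$ are as follows, where $l$ ranges over the rooms.

| Action | Mean reward at $u_i$ | Mean reward at $v_i$ | Next room |
|---|---|---|---|
| $\mathrm{pass}_l$ | $1/2$ | $1/2$ | $l$ |
| $\mathrm{bet}_l$ | $0$ | $1$ | $l$ |
| check | $1/2$ if $i\ge2$, otherwise $0$ | $0$ | $\max(i-1,1)$ |

Here $\eta^*=3/4$, $h(u_i)=0$ and $h(v_i)=1/2$. Betting is optimal at $v_i$. Passing is optimal at $u_i$, and so is checking when $i\ge2$. Condition (B) holds exactly for states in the same room.

At level 1 the only unsafe state is $u_1$, because checking separates $u_i$ from $v_i$ in the other rooms. Deleting $u_1$ removes room 1 and every pair that enters it, including the check at $u_2$. Then $u_2$ is unsafe, and so on. Level $j$ has rooms $j,\dots,k-1$, so the depth is $k$.

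## 5 Communicating CMDPs

In this section and its proofs, all constants depend on $M$ alone. Put $\ell=\lceil\log_2N\rceil$ and $m=d\ell^4$. Lemmas 2–4 hold jointly with probability $1-\mathcal O(1/N)$, for $N$ larger than a constant.

### 5.1 Learning Method

Inside a true cell, the observation says nothing further about the past or the future. We reject a decoder if another decoder shows that one of its cells lacks this property.

For $\psi\in\Phi$, define the past and future views of step $t$ by

$$b_t^\psi=(\psi(y_{t-1}),a_{t-1}),\qquad w_t^\psi=(r_t,\psi(y_{t+1})).$$

After $n$ steps, all counts refer to the times $1<t<n$. Given $\phi$ and $\psi$, let $I_{x,z}$ be the set of times with $\phi(y_t)=x$ and $\psi(y_t)=z$. Let $I_{x,z,a}$ be its subset with $a_t=a$.

We say that $\psi$ *refutes* $\phi$ if one of the following holds for some $x,z,z',a$.

- The sets $I_{x,z}$ and $I_{x,z'}$ each have at least $m$ elements, and the empirical laws of $b_t^\psi$ on them differ by more than $1/\ell$ in some entry.
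- The same is true of $I_{x,z,a}$, $I_{x,z',a}$ and the view $w_t^\psi$.

A decoder in $\Phi$ is *consistent* if no member of $\Phi$ refutes it.

**Lemma 2.** *Fix a constant $c>0$. The true decoder is consistent at all times. If $\phi$ is consistent after $n$ steps, then for any label $x$ and hidden states $u,u'$:*

1. *If $(u,a)$ and $(u',a)$ each occurred at least $m$ times with $\phi(y_t)=x$, then $P_{u,a}=P_{u',a}$.*
2. *Suppose every pair of $\mathcal C_j$ was played at least $cn$ times. If $u,u'\in\mathcal X_j$ each occurred at least $m$ times with $\phi(y_t)=x$, then they satisfy (B) on $\mathcal C_j$.*

### 5.2 Staged Algorithm

Stage $j$ plays the pairs of $\mathcal C_j$ and removes the decoding errors that these pairs can reveal. The errors that remain are harmless on $\mathcal C_{j+1}$.

Given a decoder $f$ and a set $B\subset\mathcal Y$, the routine $\mathrm{Sweep}(j,f,B)$ treats the maximal end components $E$ of $\mathcal C_j$ in turn. For each it runs a *segment* of $n_j$ steps with this policy:

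- If $f(y)\in\mathcal X(E)$ and $y\notin B$, choose uniformly among the actions with $(f(y),a)\in E$.
- Otherwise, choose uniformly from $\mathcal A$.

A decoder $\phi$ is *admissible* in stage $j$ if it is consistent with all data so far, lies in the set $\Phi_0$ defined below, and has no past step with $b_t^\phi\in\mathcal C_j$ and $\phi(y_t)\notin\mathcal X_j$.

**Algorithm 1** (input $\Phi,d,N$)

*Warm-up.*

1. Play uniformly for $m\ell^2$ steps and choose a consistent decoder $f$. Let $\Phi_0$ consist of the members of $\Phi$ that differ from $f$ on at most $K_0=8AX^2m$ of these steps.
2. Estimate $M$ using the labels $f(y_t)$. From the estimate, compute the levels, the mimicry relations and $k$ (see the proof of Lemma 3).
3. Set $\gamma=\max\{2,\lceil(N/d)^{1/k}\rceil\}$, with $1/\infty=0$, and $n_j=m\ell^2\gamma^{j+1}$.

*Stage $j=0,1,\dots$, until time $N$.*

4. Run $\mathrm{Sweep}(j,f,\emptyset)$ and choose an admissible $\phi_1$.
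5. Let $B=\{y:\phi_1(y)\text{ does not mimic }f(y)\text{ on }\mathcal C_j\}$.
6. Run $\mathrm{Sweep}(j,f,B)$ and choose an admissible $\phi_2$.
7. Replace $f$ by $\phi_2$ on $B$, and keep it elsewhere.

If a choice is impossible, the agent acts arbitrarily from then on. The second sweep is there because mimicry is not symmetric: a new label must be checked with its own actions.

**Lemma 3.** *After a renaming of the hidden states, $\phi^*\in\Phi_0$. Every $\phi\in\Phi_0$ mislabels at most $2K_0$ warm-up steps and satisfies $q_u(\phi\ne u)=\mathcal O(\ell^{-2})$ for all $u$. The output of step 2 is exactly correct.*

Define the error that matters after stage $j$ by

$$\mathrm{err}_j(f)=\max_{u\in\mathcal X_j}q_u\{y:u\text{ does not mimic }f(y)\text{ on }\mathcal C_j\}.$$

**Lemma 4.** *At the end of stage $j$, $\mathrm{err}_j(f)=\mathcal O(m/n_j)$. In stage $j\ge1$, $q_u(B)=\mathcal O(m/n_{j-1})$ for every $u\in\mathcal X_j$.*

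### 5.3 Guarantee on Regret

**Theorem 1 (Upper Bound).** *Let $M$ satisfy Assumption 1 and have depth $k\in\{2,3,\dots,\infty\}$. There is a constant $C_M$ such that, for all $d\le N$, all classes of dimension at most $d$ and all emissions, Algorithm 1 has*

$$Reg_N\le C_M\,d^{1-1/k}N^{1/k}\log^6N.$$

**Theorem 2 (Lower Bound).** *Let $M$ satisfy Assumption 1 and have finite depth $k$. There are constants $c_M>0$ and $d_M$ such that the following holds whenever $d_M\le d\le N$. For some class $\Phi$ of dimension at most $d$, every algorithm, even one that knows $M$, has*

$$Reg_N\ge c_M\,d^{1-1/k}N^{1/k}$$

*for some $\phi^*\in\Phi$ and some emissions.*

**Corollary 1.** *Under Assumption 1:*

1. *If the transitions are deterministic, or if $P_{x,a}\ne P_{x',a}$ for all $a$ and $x\ne x'$, then $k=\infty$.*
2. *If every policy induces an irreducible chain, then $k\in\{2,\infty\}$.*
3. *The finite depths of hidden MDPs with at most $X$ states are exactly $2,\dots,1+\lfloor X/2\rfloor$.*

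**Remark 4.** The lower bound $\Omega(N^{1/k})$ already holds for one fixed class, the linear decoders $y\mapsto\arg\max_x\langle\theta_x,y\rangle$ in dimension $4X$.

## 6 Separated CMDPs

The constant $C_M$ depends on the gaps of $M$. Under a separation condition we can remove this dependence.

**Assumption 2.** *There are known $\sigma>0$ and $\tau\ge1$ such that $\|P_{x,a}-P_{x',a}\|_\infty\ge\sigma$ for all $a$ and $x\ne x'$, and uniform play reaches any hidden state from any other in expected time at most $\tau$.*

Every ergodic MDP with invertible transition matrices satisfies this for some $\sigma$ and $\tau$.

### 6.1 UCRL with a Learned Mapping

**Algorithm 2** tests only the future view, with threshold $\sigma/2$ in place of $1/\ell$. It forms $\Phi_0$ from a uniform warm-up. Before each later observation it chooses a consistent $\phi_t\in\Phi_0$. It runs UCRL on the labels $\phi_t(y_t)$, widening the confidence intervals to absorb wrong labels, as in [Lykouris et al., 2021]. Supplementary E gives the parameters.

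### 6.2 Guarantee on Regret

**Theorem 3.** *Under Assumption 2, if $M$ has diameter $D$, Algorithm 2 has*

$$Reg_N\le C\,DX\sqrt{AN\log(XAN)}+(XA)^{C}\,\frac{\tau}{\sigma^2}\,d\log^3N,$$

*where $C$ is a numerical constant.*

With $Y$ observations, the class of all mappings has $d\le Y$. Theorem 3 then recovers the leading term of [Azizzadenesheli et al., 2016] without any lower bound on the emission probabilities.

## 7 Conclusion

One integer determines the polynomial rate of regret caused by an unknown mapping. Generic hidden MDPs have infinite depth. Finite depth comes from exact coincidences in the dynamics, such as an action that does the same thing in two states.

Three questions remain. Our bounds differ by logarithmic factors, and we claim no matching dependence on $d$ when $k=\infty$. We do not describe how the rate changes near a hidden MDP of finite depth. Finally, the algorithms search over $\Phi$ and are not computationally efficient, and there are cryptographic obstacles to efficiency in general [Golowich et al., 2024].

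# Supplementary

## A Structure of the Hidden MDP

**Proof of Lemma 1.** (1) If an end component contains one of the two states, one of its pairs leads to that state. By (B) the same pair leads to the other, which therefore belongs to the component too.

(2) The stationary law $\mu_E$ of uniform play on $E$ charges every pair of $E$, and $\eta_E=\eta^*-\sum_p\mu_E(p)\Delta(p)$. So $\eta_E\le\eta^*$, with equality exactly when all gaps on $E$ vanish. A recurrent class of a zero-gap policy is such a component.

(3) By (F), $\Delta(x',a)-\Delta(x,a)=h(x')-h(x)$, and $\Delta(x,a)=0$. Let $E\subset\mathcal C_j$ be an end component containing $(x,a)$. By (1) and (F), $E\cup\{(x',a)\}$ is an end component too. Hence $\Delta(x',a)=0$ implies $(x',a)\in\mathcal C_1$. The converse is immediate. □

**Proof of Corollary 1.** For distinct states, deterministic transitions rule out (B), and the other hypothesis in (1) rules out (F). No state is then unsafe.

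In (2), every end component contains all states. One unsafe state therefore empties the next level.

For (3), a level without unsafe states repeats forever. So if $k<\infty$, each of the levels $1,\dots,k-1$ loses an unsafe state and, by Lemma 1(1), its mimic. Hence $X\ge2(k-1)$. The example attains equality. □

**Lemma 5.** *For every set $\mathcal C$ of pairs there is a constant $C$ such that, for every agent and bounded stopping time $n$,*

$$\mathbb E\,\#\{t\le n:(x_t,a_t)\notin\mathrm{rec}(\mathcal C)\}\le C\big(1+\mathbb E\,\#\{t\le n:(x_t,a_t)\notin\mathcal C\}\big).$$

*Proof.* There is a function $v$ on $\mathcal X$ with

$$v(x)-\sum_{x'}T(x'|p)v(x')\ge\mathbf 1[p\notin\mathrm{rec}(\mathcal C)]\qquad\text{for all }p=(x,a)\in\mathcal C.$$

Otherwise Farkas' lemma gives a stationary state-action measure on $\mathcal C$ that charges a pair outside $\mathrm{rec}(\mathcal C)$. This is impossible, since the support of a stationary measure is a union of end components. Outside $\mathcal C$, the left side is at least $\min v-\max v$. Sum along the trajectory and apply optional stopping. □

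## B Confidence Bounds

Let $L=(XA)^{c_0}d\log N$ for a large numerical constant $c_0$. Write $\xi\approx\zeta$ for $|\sqrt\xi-\sqrt\zeta|\le\sqrt L$. Let $P_p^\psi$ be the law of $w_t^\psi$ when $p$ is played. Let $\pi_t(a|y)$ be the probability that the agent plays $a$, given its past and $y_t=y$.

**Lemma 6.** *With probability $1-1/N$, the following hold after every $n\le N$ steps, for all $\psi\in\Phi$, all $u,a,b,w$, and every $S$ that is a cell of a member of $\Phi$ or equals $\mathcal Y$:*

$$\#\{x_t=u,\ y_t\in S,\ b_t^\psi=b\}\approx q_u(S)\,\#\{x_t=u,\ b_t^\psi=b\},\tag{2}$$

$$\#\{x_t=u,\ y_t\in S,\ a_t=a,\ w_t^\psi=w\}\approx P_{u,a}^\psi(w)\,\#\{x_t=u,\ y_t\in S,\ a_t=a\},\tag{3}$$

$$\#\{x_t=u,\ y_t\in S,\ a_t=a\}\approx\sum_{t:\,x_t=u}\ \sum_{y\in S}q_u(y)\pi_t(a|y).\tag{4}$$

*Relation (2) also holds without the condition on $b_t^\psi$.*

*Proof.* Each left side is a sum of indicators, and each right side is the sum of their conditional means. For (2) and (4) we condition on the history through $x_t$, and for (3) on the history through $a_t$. For fixed cells, Freedman's inequality [Freedman, 1975], with a union bound over $n$ and integer variance levels, bounds the difference of square roots by $\mathcal O(\sqrt{\log(N/\delta)})$ with probability $1-\delta$.

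Each relation involves at most two cells. For the measure $\sum_xq_x$, the cells have a $1/N$-net of size $(XN)^{\mathcal O(d)}$ [Haussler, 1995]. Take a union bound over this net.

To pass to all cells, draw independent $Y_{t,x}\sim q_x$ in advance and set $y_t=Y_{t,x_t}$. The relative deviation bound [Vapnik, 1998] says that, with probability $1-\delta$, every set $S'$ in a family of VC dimension $d'$ contains at most $2Nq(S')+\mathcal O(d'\log N+\log(1/\delta))$ of $N$ independent draws from $q$. Symmetric differences of cells have dimension $\mathcal O(d)$. So replacing a cell by its representative changes either side of a relation by $\mathcal O(Xd\log(XN))$, which $L$ absorbs. □

**Proof of Lemma 2.** Note that $\sqrt{L/m}=\mathcal O(\ell^{-3/2})$. Suppose $\{x_t=u,y_t\in S\}$ has at least $m$ elements. By (2), the empirical law of $b_t^\psi$ on it is within $\mathcal O(\ell^{-3/2})$ of the empirical law on $\{x_t=u\}$. Likewise, by (3), on a set $\{x_t=u,y_t\in S,a_t=a\}$ of size at least $m$, the empirical law of $w_t^\psi$ is within $\mathcal O(\ell^{-3/2})$ of $P^\psi_{u,a}$. Neither reference law depends on $S$, so $\phi^*$ is never refuted.

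Now use the fact that $\psi=\phi^*$ does not refute $\phi$. In case (1), this gives $\|P_{u,a}-P_{u',a}\|_\infty=\mathcal O(1/\ell)$. There are finitely many such differences, so for large $N$ this one is zero.

In case (2), let $n(p)$ and $n(u)$ be the visit counts. By (3), the number of transitions from $p$ to $u$ is $n(p)T(u|p)+\mathcal O(\sqrt{Ln})$. For $p\in\mathcal C_j$, the counts $n(p),n(u),n(u')$ all lie in $[cn,n]$. The test of the past view therefore gives

$$T(u'|p)=\frac{n(u')}{n(u)}\,T(u|p)+\mathcal O(1/\ell)\qquad\text{for all }p\in\mathcal C_j.$$

If (B) failed, the largest of these errors would be bounded away from zero, uniformly over ratios in $[c,1/c]$. So (B) holds for large $N$. □

## C Upper Bound

### C.1 Coverage

Fix an end component $E$. Call an action *allowed* at $u$ if $(u,a)\in E$ or $u\notin\mathcal X(E)$. Suppose a policy plays each allowed action with probability at least $1/(2A)$ in every hidden state.

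From any state, a path of at most $2X$ allowed steps enters $E$ and plays any prescribed pair of $E$. The agent follows this path with probability bounded below by a constant. Two facts follow.

- The expected time to reach $\mathcal X(E)$ is $\mathcal O(1)$.
- In $n\ge m$ steps, each pair of $E$ is played $\Omega(n)$ times, except with probability $\mathcal O(N^{-2})$.

This applies to the warm-up with $E=\mathcal C_0$.

### C.2 Warm-up

**Proof of Lemma 3.** Call a label $x$ *heavy* for $u$ if at least $8Am$ warm-up steps have $x_t=u$ and $f(y_t)=x$. By (2) and (4), each action occurs on at least $m$ of those steps.

By Lemma 2, two states sharing a heavy label mimic each other on $\mathcal C_0$, which Assumption 1 excludes. By coverage, every state has a heavy label. There are $X$ labels, so heaviness defines a bijection. Rename the states to make it the identity.

Now $f$ mislabels at most $K_0$ steps. Thus $\phi^*\in\Phi_0$, and each member of $\Phi_0$ mislabels at most $2K_0$ steps. Every state has $\Omega(m\ell^2)$ visits, so (2) gives $q_u(\phi\ne u)=\mathcal O(\ell^{-2})$.

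By (3) and the bound on mislabelled steps, the empirical rewards and transitions have error $\mathcal O(\ell^{-2})$. Step 2 sets transition estimates below $1/\ell$ to zero and renormalizes. For large $N$ this recovers the support of $T$, and hence all end components. It then evaluates the following quantities on the estimate, and declares zero those smaller than $1/\ell$ in absolute value:

$$\|P_{x,a}-P_{x',a}\|_\infty,\qquad T(x|p)T(x'|p')-T(x|p')T(x'|p),\qquad \max_{E'}\eta_{E'}-\eta_E .$$

On MDPs with the support of $M$, these are finitely many locally Lipschitz functions. So all decisions are correct for large $N$. By Lemma 1, they determine the levels and the mimicry relations. □

### C.3 Decoding Rate

**Proof of Lemma 4.** There are at most $\ell$ stages, so $f$ is always pieced together from at most $\ell+1$ members of $\Phi_0$. Also $B\subset\{\phi_1\ne f\}$. Hence, for every hidden state $u$,

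$$q_u\{y:f(y)\ne u\text{ or }y\in B\}=\mathcal O(1/\ell)\le1/2.\tag{5}$$

Section C.1 therefore applies to every segment. At the end of either sweep in stage $j$, the elapsed time is $\mathcal O(n_j)$, and each pair of $\mathcal C_j$ has been played $\Omega(n_j)$ times in its segment. The true decoder is admissible, because pairs of $\mathcal C_j$ lead only to $\mathcal X_j$.

Let $\phi$ be admissible after a sweep, and let $u\in\mathcal X_j$ lie in the maximal component $E$. We claim that, outside a set of $q_u$-mass $\mathcal O(m/n_j)$:

- **(a)** $\phi(y)\in\mathcal X_j$, and the states $u$ and $\phi(y)$ satisfy (B) on $\mathcal C_j$.
- **(b)** $P_{u,a}=P_{\phi(y),a}$ for each action $a$ that the segment for $E$ may play at $y$.

For (a), it suffices to treat labels $x$ with $q_u(\phi=x)\ge Cm/n_j$, for a large constant $C$. Choose $p\in E$ with $T(u|p)>0$. By (3), there were $\Omega(n_j)$ transitions from $p$ to $u$. By (2) and Lemma 3, $\phi$ mislabels only $o(n_j)$ steps. So $\Omega(n_j)$ steps have $b_t^\phi=p$ and $x_t=u$. By (2), at least $m$ of them have $\phi(y_t)=x$, and admissibility forces $x\in\mathcal X_j$. The hidden state $x$ also occurred at least $m$ times with label $x$. Lemma 2(2) now gives (B).

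For (b), suppose $P_{u,a}\ne P_{x,a}$. By Lemma 3, the pair $(x,a)$ occurred at least $m$ times with label $x$ in the warm-up. By Lemma 2(1), the pair $(u,a)$ has occurred fewer than $m$ times with that label. The segment visits $u$ $\Omega(n_j)$ times, and each action it may play has probability at least $1/A$. By (4), the observations with label $x$ at which it may play $a$ have $q_u$-mass $\mathcal O(m/n_j)$. Summing over $x$ and $a$ proves the claim.

Now fix $y$ outside the exceptional sets of $\phi_1$ and $\phi_2$.

*Case $y\in B$.* The second sweep may play every action at $y$. By (a) and (b), $u$ mimics the new label $\phi_2(y)$.

*Case $y\notin B$.* Here $\phi_1(y)$ mimics $f(y)$. By (a), the states $u$ and $f(y)$ satisfy (B), so $f(y)\in\mathcal X(E)$. The first sweep may thus play at $y$ every $a$ with $(f(y),a)\in\mathcal C_j$. For these actions, (b) gives $P_{u,a}=P_{\phi_1(y),a}=P_{f(y),a}$. Hence $u$ mimics the retained label $f(y)$.

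This proves the bound on $\mathrm{err}_j$.

For the bound on $B$, let $f$ be the decoder at the start of stage $j\ge1$. Suppose $u$ mimics $f(y)$ on $\mathcal C_{j-1}$. By Lemma 1(1), $f(y)\in\mathcal X(E)$, so $u$ mimics it on $\mathcal C_j$ as well. Unless $y$ is exceptional for $\phi_1$, (a) and (b) show that $\phi_1(y)$ mimics $f(y)$, that is, $y\notin B$. Therefore

$$q_u(B)\le\mathrm{err}_{j-1}(f)+\mathcal O(m/n_j)=\mathcal O(m/n_{j-1}).\qquad\square$$

### C.4 Overall Regret

**Proof of Theorem 1.** Bounded values of $N$ are absorbed in $C_M$. By (1), it suffices to bound the expected sum of gaps. The warm-up and stage 0 contribute $\mathcal O(m\ell^2\gamma)$.

Consider the segment for a component $E$ in stage $j\ge1$. Condition on the history at its start. Suppose that step 2 was correct and that the current $f$ and $B$ satisfy (5) and Lemma 4. Call a step *good* if $x_t\in\mathcal X(E)$, $y_t\notin B$, and $x_t$ mimics $f(y_t)$ on $\mathcal C_{j-1}$.

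At a good step, Lemma 1(1) gives $f(y_t)\in\mathcal X(E)$, so $(f(y_t),a_t)\in E$. By (F), the next state is again in $\mathcal X(E)$.

A good step also has zero gap. For $j=1$, Assumption 1 gives $x_t=f(y_t)$. For $j\ge2$, the state $f(y_t)$ is not unsafe at level $j-1$, so Lemma 1(3) gives $\Delta(x_t,a_t)\le0$.

Given that $x_t\in\mathcal X(E)$, a step fails to be good with probability $\mathcal O(m/n_{j-1})$. An excursion outside $\mathcal X(E)$ begins only at the start of the segment or after such a step, and its expected length is $\mathcal O(1)$. The segment therefore contributes

$$\mathcal O(1+n_jm/n_{j-1})=\mathcal O(m\gamma).$$

There are $\mathcal O(\ell)$ segments. If $k<\infty$, then $n_{k-1}\ge N$, so the algorithm never reaches an empty level. The conditions we assumed fail at some point with probability $\mathcal O(1/N)$, which adds $\mathcal O(1)$. The total is

$$\mathcal O(m\ell^2\gamma)=\mathcal O\big(d\,(N/d)^{1/k}\log^6N\big).\qquad\square$$

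## D Lower Bound

### D.1 Construction

Fix integers $s\ge1$ and $\gamma\ge2$, and let the horizon be $s\gamma^k$. A state is unsafe at no more than one level. If $x$ is unsafe at level $j$, fix a mimic $x^+$ with $h(x^+)>h(x)$, and let $\kappa_x$ be its constant in (B).

For this $x$, create $s$ *groups*, each of $G_x=\gamma^j$ observations. One *special* observation in each group belongs to $x^+$, and the others belong to $x$. Set

$$q_x(y)=\frac{\alpha}{sG_x}\ \text{ for ordinary }y,\qquad q_{x^+}(y)=\frac{\alpha}{\kappa_xsG_x}\ \text{ for special }y,$$

where $\alpha=(1+\sum_x1/\kappa_x)^{-1}$. Each state puts its remaining mass on one further observation of its own.

Let $\Phi$ contain the decoders for all choices of special observations. Each cell differs from one of $X$ fixed sets in at most $Xs$ points, so the dimension is at most $2X^2s$.

Draw the special observations uniformly and independently. Let $R$ be the expected sum of gaps under this prior, and let $N_j$ be the number of steps with $(x_t,a_t)\notin\mathcal C_j$.

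### D.2 The Special Observations Stay Hidden

Fix $x$ unsafe at level $j$ and one of its groups, and write $G=G_x$. A *probe* is a step at an observation of this group with $(x,a_t)\notin\mathcal C_j$. By Lemma 1(3), every visit to the special observation that is not a probe has gap $h(x^+)-h(x)>0$.

**Lemma 7.** *Let $\epsilon>0$. Consider the event that the special observation is probed, and that before its first probe there were at most $\epsilon G$ probes in the group and at most $\epsilon sG$ steps at other observations with $(x_t,a_t)\notin\mathcal C_j$. For every agent, this event has probability $\mathcal O(\epsilon+1/G)$.*

*Proof.* Condition on the special observations of all other groups. Define a reference process by two changes. Every observation of our group has the outgoing laws of $x$. Whenever an observation falls in the group, it is replaced by a uniform member of the group.

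The reference trajectory is independent of which member is special. So the special observation is among the first $\epsilon G+1$ probed with probability at most $\epsilon+1/G$.

Couple the true and reference processes step by step, until the special observation is probed. Let $p$ be the current pair of the reference process. By (F), both processes draw the reward and the next hidden state from $P_p$. In the true process, an ordinary member and the special member then appear with probabilities

$$\frac{\alpha\,T(x|p)}{sG}\qquad\text{and}\qquad\frac{\alpha\,T(x^+|p)}{\kappa_xsG}.$$

By (B) these are equal if $p\in\mathcal C_j$, and the coupling cannot fail at such a step. At any other step, and at the initial observation, it fails with probability $\mathcal O(1/(sG))$. Only the first $\epsilon sG$ such steps matter for the event. A union bound completes the proof. □

### D.3 Induction over the Levels

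**Proof of Theorem 2.** We claim there are constants $c>0$ and $\gamma_0$ such that $R\ge cs\gamma$ for every agent, every $s$ and every $\gamma\ge\gamma_0$.

Suppose not. Then there is a sequence of agents and parameters with $\gamma\to\infty$ and $R=o(s\gamma)$. Write $Z=o_P(b)$ if $Z/b\to0$ in probability along this sequence. We show that

$$N_j=o_P(s\gamma^j),\qquad j=1,\dots,k.\tag{6}$$

This is a contradiction, because $\mathcal C_k=\emptyset$ gives $N_k=s\gamma^k$.

We use the following form of Lemma 5. If $b\to\infty$ and $o_P(b)$ steps lie outside $\mathcal C$, then $o_P(b)$ steps lie outside $\mathrm{rec}(\mathcal C)$. To see this, stop when the first count reaches $\epsilon b$, with $\epsilon\to0$ slowly, and apply Markov's inequality.

Since $R=o(s\gamma)$, only $o_P(s\gamma)$ steps have a positive gap. This gives (6) for $j=1$.

Assume (6) for some $j<k$. Fix $x$ unsafe at level $j$, and put $G=\gamma^j$.

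*Few special observations are probed.* Choose $\epsilon\to0$ so that $N_j\le\epsilon^2sG$ with probability tending to one. Every probe of an ordinary observation is counted in $N_j$. On this event, at most $\epsilon s$ groups of $x$ receive more than $\epsilon G$ such probes. In any other group, a probe of the special observation implies the event of Lemma 7. Hence only $o_P(s)$ of the $s$ special observations are ever probed.

*The state $x^+$ is visited $o_P(sG\gamma)$ times.* Otherwise there is $\beta>0$ such that, along a subsequence, $x^+$ is visited at least $\beta sG\gamma$ times with probability at least $\beta$. Draw the successive emissions of $x^+$ in advance. Among the first $\lceil\beta sG\gamma\rceil$, each of our special observations appears a binomial number of times, with mean at least $\alpha\beta\gamma/\kappa_x\to\infty$. So all but $o_P(s)$ of them appear at least $\alpha\beta\gamma/(2\kappa_x)$ times.

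With probability at least $\beta-o(1)$, therefore, $s/2$ special observations are each visited $\Omega(\gamma)$ times and never probed. This gives $R=\Omega(s\gamma)$, contrary to the choice of the sequence.

*Passing to the next level.* Remove from $\mathcal C_j$ all pairs at the states $x^+$, for $x$ unsafe at level $j$, and call the result $\mathcal C'$. We have shown that $o_P(s\gamma^{j+1})$ steps lie outside $\mathcal C'$, and hence outside $\mathrm{rec}(\mathcal C')$. By Lemma 1(1), no end component in $\mathcal C'$ contains an unsafe state of level $j$. Thus $\mathrm{rec}(\mathcal C')\subset\mathcal C_{j+1}$. This proves (6) for $j+1$, and the claim follows.

Take $\gamma_0$ to be an integer with $c\gamma_0\ge2(\max h-\min h)$, and set $d_M=\max\{2X^2,\gamma_0^k\}$. Given $d_M\le d\le N$, choose

$$s=\lfloor d/d_M\rfloor,\qquad\gamma=\lfloor(N/s)^{1/k}\rfloor\ge\gamma_0.$$

Gaps are nonnegative and $s\gamma^k\le N$. By (1), the regret averaged over the prior is at least $cs\gamma/2=\Omega(d^{1-1/k}N^{1/k})$. Some choice of special observations attains this average. □

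**Proof of Remark 4.** Take $s=1$. Embed the $i$-th member of the group of $x$ as $e_x\otimes(1,i,i^2)$, and let $i^*$ be its special index. On this group, give $x$ the score $0$, give $x^+$ the score $1/2-(i-i^*)^2$, and give all other states the score $-1$. These scores are linear in the embedding and select the correct state. The $X$ remaining observations use $X$ further coordinates. □

## E Separated CMDPs

**Proof of Theorem 3.** All constants in this proof are numerical. Take $m=\lceil100L/\sigma^2\rceil$ and $K_0=8AX^2m$. The events used below hold jointly with probability $1-\mathcal O(1/N)$.

*The test.* By (3), an empirical law of the future view from at least $m$ samples of one hidden pair has error at most $2\sqrt{L/m}\le\sigma/5$. So $\phi^*$ is consistent, and Lemma 2(1) holds, for every $N$.

*Warm-up.* Uniform play uses a given pair within $\lceil2\tau\rceil+1$ steps with probability at least $1/(2A)$. A warm-up of length $\mathcal O(A\tau K_0)$ thus plays every pair at least $3K_0$ times. By Assumption 2, no two states share a heavy label. As in Lemma 3, after renaming, $\phi^*\in\Phi_0$ and every member of $\Phi_0$ labels at least $m$ occurrences of each pair correctly.

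*Wrong labels.* For $u\ne x$, Lemma 2(1) shows that $\phi_t$ gives label $x$ to fewer than $Am$ past visits to $u$. Let $n_t(u)$ count the visits in the data used for $\phi_t$. By (2),

$$q_u(\phi_t\ne u)\le4XAm/n_t(u).$$

Summing along the trajectory and applying Freedman's inequality bounds the total number of wrong labels by a known number $K=\mathcal O(X^2Am\log N)$.

*Confidence sets.* Suppose a decoded pair has $n$ samples, with $n$ read as $1$ if there are none. Give its empirical reward and its empirical transition law, in $\ell_1$, the radius

$$\rho(n)=C\sqrt{X\log(XAN)/n}+4K/n.$$

The first term covers the martingale error, by Azuma's inequality and a union bound over pairs, $n$ and the $2^X$ sign patterns. The second covers wrong labels at either end of a transition. So $M$ is always plausible.

*Per-epoch regret.* Begin a new epoch whenever a decoded count doubles or first becomes positive. In each epoch, act greedily for the optimistic value function $v$ with discount $1-1/N$. Since $M$ is plausible, $N\eta^*\le\max v\le N$. Travelling to a maximizer shows that $\min v\ge\max v-D$. The optimistic reward $\tilde r$ and transition law $\tilde T$ of the chosen action at $x$ thus satisfy

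$$\tilde r+\tilde Tv-v(x)=\tilde Tv/N\ge\eta^*-D/N.$$

At a correctly labelled step with radius $\rho_t$, it follows that

$$\eta^*-r(x_t,a_t)\le D/N+2(1+D)\rho_t+\Big(\sum_{x'}T(x'|x_t,a_t)v(x')-v(x_t)\Big).$$

At each of the at most $K$ other steps, the same holds with $1+D$ in place of the middle term.

*Overall regret.* The last terms add up to a martingale with increments at most $D$, plus at most $D$ for each of $\mathcal O(XA\log N)$ epochs. The doubling rule gives

$$\sum_t\rho_t=\mathcal O\Big(X\sqrt{AN\log(XAN)}+KXA\log N\Big).$$

Adding the warm-up and using $1\le D\le\tau$ proves the theorem. □
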